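\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}

\title{\LARGE\bf Oracle Complexity of Byzantine-Resilient\\ Convex Optimization on Robust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several algorithms for resilient optimization in $d$ dimensions let each agent ignore about $dF$ neighbors in order to withstand $F$ Byzantine ones. We show what the factor $d$ buys. Consider a known, synchronous, $r$-robust network with $r\ge 3F+1$, in which communication and computation are free. The regular agents hold Lipschitz convex functions. They must agree on a point of a given ball that is $\epsilon$-optimal, in a minimax sense, for a quorum: a nonempty set of regular agents, each with fewer than $r$ neighbors outside the set. Let $s=\lfloor (r-1)/F\rfloor$. For $d\ge s(2s+1)$, we prove that the number of subgradient evaluations needed per agent, in the worst case over networks, is $(1/\epsilon)^{\Theta(dF/r)}$ as $\epsilon\to0$. This is the cost of nonconvex optimization in dimension $\Theta(dF/r)$. The cost is at least a power of $1/\epsilon$ whenever $s\le d/2$, and it falls to $O(d^2\log^2(1/\epsilon))$ once $s\ge d+2$. The lower bounds hold for all randomized algorithms, even when the functions are redundant enough to determine the true minimizer and the adversaries merely run the algorithm on false functions.
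\end{abstract}

\section{Introduction}

In resilient distributed optimization, agents with private convex functions try to agree on a good decision while some of their neighbors send arbitrary messages. For scalar decisions, it is enough for each agent to drop the $F$ largest and $F$ smallest values that it receives \cite{sg,sv}. Kuwaranancharoen, Xin and Sundaram \cite{kxs} treated general convex functions on $\mathbb R^d$ with bounded subgradients. Their agents drop up to $(2d+1)F$ neighbors. On $((2d+1)F+1)$-robust graphs, the states reach consensus and approach a ball that contains the true minimizer. That paper asks for a smaller region and for weaker conditions on the network. Later work weakened the conditions by giving up consensus \cite{kxs2}, and obtained geometric convergence to a ball for smooth, strongly convex functions \cite{ks}.

The region can shrink to a point only if the functions are redundant. Here two kinds of result are known. Gupta and Vaidya \cite{gv} showed that a dimension-free amount of redundancy suffices when a trusted server receives complete descriptions of the functions. Zhu, Lin, Velasquez and Liu \cite{zlvl} gave a subgradient method that converges exactly on incomplete graphs, but it again writes off on the order of $dF$ neighbors per agent. This leaves a basic question. Is the factor $d$ a defect of the known filters, or must every efficient subgradient method pay it?

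In this paper, we answer this question for the worst case over networks. Let $r$ be both the robustness of the graph and the strict limit on the number of neighbors that an agent may write off, and let $s=\lfloor(r-1)/F\rfloor\ge3$. We count only evaluations of the local functions and their subgradients. When $d\ge s(2s+1)$, accuracy $\epsilon\to0$ costs $(1/\epsilon)^{\Theta(dF/r)}$ evaluations per agent. For comparison, one convex function can be minimized with $O(d\log(1/\epsilon))$ evaluations, whereas a nonconvex Lipschitz function of $m$ variables takes $(1/\epsilon)^{\Theta(m)}$ \cite{ny}. A polylogarithmic cost is possible for $s\ge d+2$ and impossible for $s\le d/2$. In this sense, the allowance $(2d+1)F$ of \cite{kxs} is within a factor of four of the smallest one that permits a polylogarithmic cost. Under redundancy, the same bounds govern the cost of halving a ball around the true minimizer, with a condition number in place of $1/\epsilon$. The oracle lower bounds for Byzantine optimization in \cite{aal,spywl} concern stochastic gradients at a server, and their exponents do not grow with $d$.

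Several of our tools are borrowed. The algorithm uses certified propagation \cite{koo}, eliminates candidates as in resilient hypothesis testing \cite{mrs}, and queries centerpoints as in \cite{bo}. The lower bound hides a needle as in \cite{ny}, among points in neighborly position \cite{gale,kw}. To our knowledge, the new ingredients are the choice of query points by the sunflower lemma, and the networks that force a convex problem to become such a search.

\section{Notation and Terminology}

\subsection{General Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,\rho)$ for the closed ball with center $x$ and radius $\rho$, and $\conv X$ for the convex hull of $X$. An $\eta$-net of a set is a subset that comes within distance $\eta$ of each of its points. By the usual volume argument, every subset of a ball of radius $\rho$ in $\mathbb R^d$ has an $\eta$-net with at most $(1+2\rho/\eta)^d$ points. All implied constants are absolute.

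\subsection{Graph Theory}
The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on agents $v_1,\dots,v_N$, and $\mathcal N_i^-$ is the set of in-neighbors of $v_i$. An undirected edge stands for two opposite directed edges.

\begin{definition}[\cite{lzks}]
A set $\mathcal S\subseteq\mathcal V$ is \emph{$r$-reachable} if $|\mathcal N_i^-\setminus\mathcal S|\ge r$ for some $v_i\in\mathcal S$. The graph is \emph{$r$-robust} if, of any two disjoint nonempty sets, at least one is $r$-reachable.
\end{definition}

\subsection{Adversarial Behavior}
The agents in an unknown set $\mathcal A\subsetneq\mathcal V$ are Byzantine. They know the whole instance and may send anything to each neighbor. The remaining agents form the set $\R$ of regular agents. The set $\mathcal A$ is \emph{$F$-local} if no regular agent has more than $F$ in-neighbors in $\mathcal A$.

\begin{definition}
A \emph{quorum} is a nonempty subset of $\R$ that is not $r$-reachable. For an integer $j\ge0$, a set $\W\subseteq\R$ is \emph{$j$-closed} if each of its members has at most $jF$ in-neighbors in $\R\setminus\W$.
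\end{definition}

In an $r$-robust graph, any two quorums intersect. In a complete graph with $N\ge r$, the quorums are the sets of at least $N-r+1$ regular agents. They play the role of the root sets of reduced graphs in \cite{zlvl}.

\section{Problem Formulation}

Agent $v_i$ holds a function $f_i:\mathbb R^d\to\mathbb R$. The following two assumptions are in force throughout.

\begin{assumption}\label{a:convex}
Each $f_i$ is convex, and its subgradients have norm at most $L$.
\end{assumption}

\begin{assumption}\label{a:graph}
The graph is $r$-robust and $\mathcal A$ is $F$-local, where $F\ge1$ and $r\ge3F+1$.
\end{assumption}

We set
\[
s=\lfloor (r-1)/F\rfloor\ge3,\qquad k=s-2,
\]
so that $sF<r\le(s+1)F$. Note that $\R$ itself is a quorum.

The agents communicate in synchronous rounds. They know $\mathcal G$, $F$, $r$, $L$ and a ball $\mathcal B=\mathcal B(\hat x,\rho)$. This ball stands in for the convergence region of \cite{kxs}, and we take it as given. Each agent is also told the value $\min_{\mathcal B}f_i$, which involves only its own function. Define
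\[
e_i(x)=f_i(x)-\min_{\mathcal B}f_i,\qquad
\Gamma=\min_{x\in\mathcal B}\max_{v_i\in\R}e_i(x).
\]
Thus $\Gamma$ is the smallest excess cost that one point can offer to all regular agents. Since a regular agent can be indistinguishable from an adversary, we follow \cite{gv,zlvl} in allowing some regular agents to be left out.

\begin{definition}
A point $y\in\mathcal B$ is an \emph{$\epsilon$-solution} if there is a quorum $\W$ with $e_i(y)\le\Gamma+\epsilon L\rho$ for all $v_i\in\W$.
\end{definition}

This definition requires no relation among the functions. The next condition, which we impose only where stated, connects it to the problem studied in \cite{kxs}, namely
\begin{equation}\label{eq:avg}
\min_{x\in\mathbb R^d}\ \frac1{|\R|}\sum_{v_i\in\R}f_i(x).
\end{equation}

\begin{assumption}[Redundancy with constant $K$]\label{a:red}
Some $x^*\in\mathcal B$ minimizes every regular function, and for every quorum $\W$ and every $x\in\mathbb R^d$,
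\[
\max_{v_i\in\W}\big(f_i(x)-f_i(x^*)\big)\ge \frac LK\|x-x^*\|.
\]
\end{assumption}

This is a quantitative network version of the redundancy conditions of \cite{gv,zlvl}. It implies that $K\ge1$, that $\Gamma=0$, and that $x^*$ is the unique solution of \eqref{eq:avg}. Every $\epsilon$-solution $y$ then satisfies
\begin{equation}\label{eq:dist}
\|y-x^*\|\le K\epsilon\rho .
\end{equation}

In a \emph{query}, agent $v_i$ chooses $x\in\mathbb R^d$ and learns $f_i(x)$ and one subgradient at $x$. The rule that selects the subgradient is part of the instance. An algorithm has \emph{budget} $Q$ if an agent running it never makes more than $Q$ queries. Let $Q(\epsilon)$ be the least budget with which, on every $r$-robust graph, some algorithm makes the regular agents return a common $\epsilon$-solution with probability at least $2/3$ on every instance. It depends on $d$, $r$ and $F$, but not on $N$.

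After translating and rescaling, we may take $\mathcal B=\mathcal B(0,1)$, $L=1$ and $f_i=e_i$. We do so in the algorithm and in all proofs.

\section{A Resilient Elimination Algorithm}

In Algorithm~\ref{alg}, the regular agents search by bisection for an attainable cost level $\ell$. At each level they maintain a common finite set $X$ of candidates. Let $\eta=\epsilon/3$, fix an $\eta$-net $X_0$ of $\mathcal B$ with at most $(3/\eta)^d$ points, and put
\[
\gamma=\begin{cases}k^{-2}\big(\eta/(5k)\big)^{d/k},&k<d,\\ 1/(d+1),&k\ge d,\end{cases}
\qquad J=\Big\lfloor\frac d\gamma\ln\frac3\eta\Big\rfloor+1 .
\]

\begin{algorithm}
\caption{Query-and-Eliminate}\label{alg}
\textbf{Input} $\mathcal G$, $F$, $r$, accuracy $\epsilon\in(0,1]$
\begin{algorithmic}[1]
\State $\mathrm{lo}\gets-1$, \ $\mathrm{hi}\gets\lceil1/\eta\rceil$, \ $z\gets0$
\While{$\mathrm{hi}-\mathrm{lo}>1$}
\State $j\gets\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$, \ $\ell\gets j\eta$, \ $X\gets X_0$
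\For{at most $J$ iterations, while $X\ne\emptyset$}
\State $y\gets$ \texttt{select}$(X)$
\State Each $v_i$ queries $f_i(y)$ and $g_i\in\partial f_i(y)$
\If{\texttt{test}$(y,\ell)$ accepts}
\State $\mathrm{hi}\gets j$, \ $z\gets y$, \ leave the inner loop
\EndIf
\State $X\gets$ \texttt{eliminate}$(X,y,\ell)$
\EndFor
\State If no test accepted at this level, $\mathrm{lo}\gets j$
\EndWhile
\State \Return $z$
\end{algorithmic}
\end{algorithm}

The steps are built from the following routines. A set of agents is passed to a routine by each agent knowing whether it belongs to the set.

\begin{enumerate}[1.]
\item \texttt{spread}$(\U,j)$. The agents of $\U\subseteq\R$ start active. For $N$ rounds, each agent reports whether it is active. An inactive agent becomes permanently active when at least $jF+1$ in-neighbors report being active in the same round.

\item \texttt{vote}$(\U)$. The agents run \texttt{spread}$(\U,1)$, followed by the binary consensus of Lemma~\ref{l:binary} in the Appendix. Active agents have input $1$ and the others have input $0$. The result is a common bit, equal to the input of some regular agent.

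\item \texttt{select}$(X)$. If $k<d$, return the point $y$ of Proposition~\ref{p:sunflower} below. If $k\ge d$, return a centerpoint of $X$, that is, a point $y\in\conv X$ such that every closed halfspace containing $y$ contains at least $|X|/(d+1)$ points of $X$. Every nonempty finite set has one \cite[Section~1.4]{mat}. All agents use the same deterministic choice.

\item \texttt{test}$(y,\ell)$. A regular agent \emph{objects} if $f_i(y)>\ell+\eta$. The agents run \texttt{spread}$(\U,k+1)$, where $\U$ is the set of objectors. Let $\W$ be the set of regular agents that remain inactive. The test accepts if \texttt{vote}$(\W)=1$.

\item \texttt{eliminate}$(X,y,\ell)$. For each $x\in X$, let
\[
\U_x=\{v_i\in\R:\ f_i(y)+\langle g_i,x-y\rangle>\ell\},
\]
and delete $x$ if \texttt{vote}$(\U_x)=1$.
\end{enumerate}

\begin{remark}
Only line 6 makes queries. The communication and computation of Algorithm~\ref{alg} can be exponential in $d$ and $N$. Its purpose is to determine how much information about the functions is needed, and we do not propose it as a practical method.
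\end{remark}

\section{Main Results}

We begin with two facts about the network.

\begin{lemma}\label{l:closed}
Every nonempty $(s-1)$-closed set is a quorum. For $1\le j\le k$, the intersection of $j$ nonempty $1$-closed sets is nonempty and $j$-closed.
\end{lemma}

\begin{proof}
A member of an $(s-1)$-closed set has at most $(s-1)F+F<r$ in-neighbors outside the set. This proves the first claim. The intersection of a $(j-1)$-closed set and a $1$-closed set is $j$-closed. If both are nonempty and $j\le k$, they are quorums and hence intersect. The second claim follows by induction.
\end{proof}

\begin{lemma}\label{l:spread}
Let $j\ge1$, and let $\W$ be the set of regular agents that are inactive after \texttt{spread}$(\U,j)$.
\begin{enumerate}[(a)]
\item If $\W\ne\emptyset$, then $\R\setminus\U$ contains a nonempty $j$-closed set.
\item Every $(j-1)$-closed set disjoint from $\U$ lies in $\W$.
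\end{enumerate}
Consequently, \texttt{vote}$(\emptyset)=0$, and if \texttt{vote}$(\U)=0$ then $\R\setminus\U$ contains a nonempty $1$-closed set.
\end{lemma}

\begin{proof}
If $\W\ne\emptyset$, fewer than $N$ regular agents are ever activated, so in some round none is. The regular agents that are inactive in that round form a nonempty $j$-closed set disjoint from $\U$. This proves (a). As long as a $(j-1)$-closed set is entirely inactive, each member receives at most $(j-1)F+F$ reports of activity and stays inactive. This proves (b). For the claims about \texttt{vote}, take $j=1$ and note that $\R$ is $0$-closed.
\end{proof}

\subsection{How Many Queries Suffice?}

When a point is rejected, the agents may be unable to certify any cutting plane. They can nevertheless separate the point from every \emph{small} set of surviving candidates.

\begin{proposition}\label{p:step}
If \texttt{test}$(y,\ell)$ accepts, then $f_i(y)\le\ell+\eta$ for all agents in some quorum. Suppose instead that it rejects, and that $x^\circ\in X$ satisfies $f_i(x^\circ)\le\ell$ for all $v_i\in\R$. Then the set $X'$ returned by \texttt{eliminate} contains $x^\circ$, and for all $x_1,\dots,x_k\in X'$, not necessarily distinct,
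\begin{equation}\label{eq:sep}
\operatorname{dist}\big(y,\conv\{x^\circ,x_1,\dots,x_k\}\big)>\eta .
\end{equation}
\end{proposition}

\begin{proof}
Let $\W$ be as in the test. If the test accepts, then $\W\neq\emptyset$. Lemma~\ref{l:spread}(a) gives a nonempty $(k+1)$-closed set with no objector, and it is a quorum because $k+1=s-1$.

If the test rejects, then $\R\setminus\W$ contains a quorum by Lemmas~\ref{l:closed} and~\ref{l:spread}. Hence $\W$ contains no quorum. By Lemma~\ref{l:spread}(b), it follows that every nonempty $k$-closed set contains an objector.

Convexity gives $\U_{x^\circ}=\emptyset$, so $x^\circ\in X'$. Each $x_t\in X'$ survived its vote, so some nonempty $1$-closed set is disjoint from $\U_{x_t}$. By Lemma~\ref{l:closed}, these $k$ sets intersect in a nonempty $k$-closed set, which contains an objector $v_i$. For each $x\in\{x^\circ,x_1,\dots,x_k\}$ we have $v_i\notin\U_x$, and therefore
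\[
\langle g_i,y-x\rangle\ge f_i(y)-\ell>\eta .
\]
This inequality extends to the convex hull, and $\|g_i\|\le1$.
\end{proof}

We therefore want $y$ to be close to the convex hulls of many disjoint small sets. We use the sunflower lemma \cite{er}: a family of more than $k!\,(p-1)^k$ sets of size $k$ contains $p$ sets whose pairwise intersections all equal the same set, called the kernel.

\begin{proposition}\label{p:sunflower}
Let $X\subseteq\mathcal B(0,1)$ be finite and nonempty, and let $\gamma=k^{-2}(\eta/(5k))^{d/k}$. There are a point $y\in\conv X$ and at least $\gamma|X|$ disjoint nonempty subsets of $X$, each of size at most $k$, whose means lie within $\eta$ of $y$.
\end{proposition}

\begin{proof}
Let $M=|X|$. If $\gamma M\le1$, one singleton suffices. Otherwise $M>k$, and we set $p=\lceil\gamma M\rceil\ge2$. The sums of the $k$-element subsets of $X$ lie in $\mathcal B(0,k)$, which is covered by at most $(5k/\eta)^d$ balls of radius $\eta/2$. One of these balls contains the sums of at least
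\[
\Big(\frac Mk\Big)^k\Big(\frac{\eta}{5k}\Big)^d=(k\gamma M)^k>k!\,(p-1)^k
\]
subsets. Choose $p$ of them that form a sunflower, and remove the kernel from each. The remaining sets are disjoint, nonempty and of equal size. Their sums differ by at most $\eta$, and hence so do their means. Let $y$ be one of these means.
\end{proof}

\begin{theorem}[Upper bound]\label{t:upper}
Under Assumptions~\ref{a:convex} and~\ref{a:graph}, all regular agents running Algorithm~\ref{alg} return the same $\epsilon$-solution. The algorithm is deterministic, and its budget is
\[
\begin{cases}
O\big(dk^2\,(15k/\epsilon)^{d/k}\log^2(2/\epsilon)\big),& s<d+2,\\
O\big(d^2\log^2(2/\epsilon)\big),& s\ge d+2 .
\end{cases}
\]
\end{theorem}

\begin{proof}
Every decision is made by \texttt{vote}, so the regular agents always hold the same $X$, $y$, $z$, $\mathrm{lo}$ and $\mathrm{hi}$.

We claim that some test accepts at any level $\ell\ge\Gamma+\eta$ that is tried. At such a level, $X_0$ contains a point $x^\circ$ with $f_i(x^\circ)\le\ell$ for all regular agents, and this point is never deleted. It suffices to show that each rejection gives $|X'|\le(1-\gamma)|X|$, since $(1-\gamma)^J|X_0|<1$.

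If $k<d$, then by \eqref{eq:sep} each of the disjoint sets in Proposition~\ref{p:sunflower} loses a point, as required.

Now let $k\ge d$. Every point of $\conv X'$ lies on a segment from $x^\circ$ to a face of $\conv X'$ of dimension at most $d-1$. By Carath\'eodory's theorem, it lies in the convex hull of $x^\circ$ and $d$ points of $X'$. Thus \eqref{eq:sep} gives $y\notin\conv X'$. Some closed halfspace then contains $y$ and misses $X'$, and it contains at least $|X|/(d+1)$ points of $X$. This proves the claim.

By the claim, $\mathrm{lo}\cdot\eta<\Gamma+\eta$ at all times. Also, $f_i(z)\le(\mathrm{hi}+1)\eta$ on some quorum at all times. This holds initially because $f_i(0)\le1$ on $\R$, and Proposition~\ref{p:step} preserves it. At the end $\mathrm{hi}=\mathrm{lo}+1$, so $f_i(z)<\Gamma+3\eta=\Gamma+\epsilon$ on a quorum. Finally, $O(\log(2/\epsilon))$ levels are tried, each with at most $J$ queries.
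\end{proof}

\begin{corollary}\label{c:halve}
If Assumption~\ref{a:red} also holds, then Algorithm~\ref{alg} with $\epsilon=1/(2K)$ returns a point within $\rho/2$ of the solution $x^*$ of \eqref{eq:avg}. Running it $j$ times gives a common point within $2^{-j}\rho$ of $x^*$.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq:dist}. For the second, restart with the ball of half the radius centered at the output.
\end{proof}

\subsection{How Many Queries Are Necessary?}

The next theorem shows that even one such halving is expensive when $r$ is small compared with $dF$.

\begin{theorem}[Lower bound]\label{t:lower}
Let $F\ge1$, $r\ge3F+1$, $d\ge2s$, $\Lambda\ge1$ and $K=20d^{3/2}\Lambda$. Let $H$ be any of the following:
\begin{enumerate}[(a)]
\item $H=2^{\lfloor d/(2s)\rfloor}$;
\item $H=\big(\Lambda^{1/(2s)}/s\big)^{\lfloor d/(2s)\rfloor}$;
\item $H=\Lambda^{\frac s2\lfloor d/(s(2s+1))\rfloor}$, provided $d\ge s(2s+1)$.
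\end{enumerate}
There are an undirected $r$-robust graph and a distribution over instances on it, satisfying Assumptions~\ref{a:convex}--\ref{a:red}, with the following property. Any randomized algorithm whose regular agents return points within $\rho/2$ of $x^*$ with probability at least $2/3$ has budget at least $H/(6r)$.

In case (a), $N\le3dr$. In cases (b) and (c), $N\le rdK^{O(s^3)}$. In all cases, the Byzantine agents follow the algorithm with fixed convex functions.
\end{theorem}

All functions in these instances have nonempty bounded sets of minimizers, so they belong to the class studied in \cite{kxs}. The complete proof is in the Appendix. It has four steps.

\textbf{Step 1:} We split the coordinates into blocks and draw the blocks of $x^*$ independently from a finite set $U$. Any $s$ points of $U$ lie on a supporting hyperplane that is unlikely to pass near a random point of $U$.

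\textbf{Step 2:} We build a network in which every quorum has members that confine each block to one of these hyperplanes. The functions of these members do not depend on $x^*$. For every possible $x^*$, the agents that contradict it form an $F$-local set.

\textbf{Step 3:} A central clique receives a function that excludes the points so confined, except for $x^*$. Every quorum then determines $x^*$.

\textbf{Step 4:} A query to the central function is answered independently of $x^*$, unless one particular choice of hyperplanes passes near $x^*$ in every block. This has probability at most $1/H$.

Combining the two bounds gives our main result.

\begin{theorem}[Oracle complexity]\label{t:main}
Fix $d$, $F\ge1$ and $r\ge3F+1$.
\begin{enumerate}[(a)]
\item If $d\ge s(2s+1)$, then as $\epsilon\to0$ all limit points of $\log Q(\epsilon)/\log(1/\epsilon)$ lie in
\[
\Big[\frac{d}{8s+4},\ \frac{d}{s-2}\Big]\subseteq\Big[\frac{dF}{10r},\ \frac{4dF}{r}\Big].
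\]
\item If $s\le d/2$, then $Q(\epsilon)$ grows at least as fast as a positive power of $1/\epsilon$.
\item If $s\ge d+2$, then $Q(\epsilon)=O(d^2\log^2(2/\epsilon))$ for $\epsilon\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{t:upper}. For small $\epsilon$, apply Theorem~\ref{t:lower} with $\Lambda=1/(40d^{3/2}\epsilon)$, so that $K=1/(2\epsilon)$. By \eqref{eq:dist}, an $\epsilon$-solution lies within $\rho/2$ of $x^*$, and hence $Q(\epsilon)\ge H/(6r)$. Case (b) of that theorem gives (b). Case (c) gives the lower bound in (a), because $\lfloor t\rfloor\ge t/2$ for $t\ge1$. The inclusion of intervals follows from $s\ge3$ and $s<r/F\le s+1$.
\end{proof}

\begin{remark}
The parameter $r$ enters both the condition on the graph and the definition of a quorum. Our results concern this joint condition. Much stronger redundancy makes the problem easy at low robustness, for example when each agent alone determines $x^*$. Also, the graphs behind Theorem~\ref{t:main}(a) and (b) depend on $\epsilon$. For fixed $s$, their size is polynomial in $r$, $d$ and $1/\epsilon$.
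\end{remark}

\section{Numerical Example}

Take $F=1$, $r=4$ and $d=600$. The graph constructed for Theorem~\ref{t:lower}(a) has $3407$ agents, and no regular agent has more than one Byzantine neighbor. By Corollary~\ref{c:halve}, the regular agents can locate the true minimizer to any accuracy. Yet halving the initial ball requires a budget of at least $2^{100}/24>5\cdot10^{28}$ queries. If Assumptions~\ref{a:graph} and~\ref{a:red} hold instead with $r=603$, the budget for each halving is $O(d^2\log^2(4K))$ on every such network.

\section{Conclusion and Future Work}

We related the number of neighbors that an agent may write off to the number of subgradients that it must evaluate. For $r\ge3F+1$ and $d\ge s(2s+1)$, the worst-case cost of finding an $\epsilon$-solution matches that of grid search in dimension $\Theta(dF/r)$. The transition to polylogarithmic cost occurs when $r$ is of order $dF$.

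We have not determined the constant in the exponent, the order of the exponent for $2s\le d<s(2s+1)$, or the exact position of the transition between $s=d/2$ and $s=d+2$. It also remains open whether communication and computation can be brought down to the level of the query bound.

\appendix

\subsection{Additional Lemmas}

The first lemma combines the phase king method \cite{bgp} with the enumeration of fault sets used in \cite{tv}.

\begin{lemma}\label{l:binary}
Under Assumption~\ref{a:graph}, there is a deterministic protocol of fixed length in which the regular agents start with one bit each and end with a common bit, equal to one of their inputs.
\end{lemma}

\begin{proof}
In an \emph{exchange}, each regular agent holds a symbol in $\{0,1,\bot\}$. For each symbol, the agents run \texttt{spread}$(\U,1)$ from the set $\U$ of its holders. Each agent records the symbols for which it ends active. It records its own symbol, and by Lemma~\ref{l:spread}(b) it records only symbols held by regular agents. If at most two symbols are held, then one of them is recorded by all regular agents. Otherwise, by Lemma~\ref{l:spread}(a), each of the two sets of holders would contain a quorum.

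Let $\mathcal A'\subsetneq\mathcal V$ be any $F$-local set. A source component of $\mathcal G-\mathcal A'$ is not $r$-reachable in $\mathcal G$, so there is only one. We may therefore fix a spanning tree of $\mathcal G-\mathcal A'$ directed away from a root. The protocol runs the following phase once for each $\mathcal A'$.

The agents exchange their bits. An agent that records only one bit takes it as its symbol, and the others take $\bot$. Some bit $b$ was recorded by everyone, so all symbols lie in $\{b,\bot\}$. The agents then exchange these symbols. An agent's \emph{proposal} is the bit that it now records, or $0$ if it records no bit. The agent is \emph{firm} if it does not record $\bot$. Finally, the root sends its proposal down the tree. Firm agents adopt their own proposals. The others adopt the bit received, or $0$ if none arrives.

If all regular agents start a phase with the same bit, then all are firm and keep it. In any phase, if some regular agent is firm, then $b$ was recorded by everyone in the second exchange, so all regular proposals equal $b$. In the phase with $\mathcal A'=\mathcal A$, the tree consists exactly of the regular agents, so they all end with the root's proposal. They keep this bit afterwards.
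\end{proof}

The second lemma supplies one block of the lower bound. In the three cases of Theorem~\ref{t:lower}, set
\begin{align*}
\text{(a)}\quad&D=2s,&&\beta=1/2,\\
\text{(b)}\quad&D=2s,&&\beta=s\Lambda^{-1/(2s)},\\
\text{(c)}\quad&D=s(2s+1),&&\beta=\Lambda^{-s/2}.
\end{align*}
Then $H=\beta^{-\lfloor d/D\rfloor}$. Let $\lambda=D^{-3/2}/\Lambda$. Since $D\ge6$, we have $\lambda<1/10$.

\begin{lemma}\label{l:block}
In each case there are a finite set $U$ of unit vectors in $\mathbb R^D$, a random point $u\in U$, and a rooted directed acyclic graph with the following properties. The vertices of this graph are nonempty subsets of $U$, called \emph{types}.
\begin{enumerate}[(P1)]
\item For each $T\subset U$ with $|T|=s$, there is a $1$-Lipschitz affine function $p_T$ with $p_T\ge0$ on $U$ and $\Pr[p_T(u)<\lambda]\le\beta$.
\item The point $u$ lies within $1/10$ of a random unit vector $\tilde u$ with $\mathbb E\langle\tilde u,w\rangle^2\le\|w\|^2/6$ for all $w$.
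\item The root is $U$, and children are proper subsets of their parents. Each element of a type $S$ is missing from at most one child of $S$. Each type $S$ carries a convex $1$-Lipschitz function $\varphi_S\ge0$ that vanishes on $S$.
\item If a family $\mathcal F$ of types contains the root, and each member has at most $s$ children outside $\mathcal F$, then there is a $T$ with $p_T\le\max_{S\in\mathcal F}\varphi_S$ on $\mathbb R^D$.
\end{enumerate}
There are $D+1$ types in case (a), and at most $K^{D(s+1)}$ otherwise.
\end{lemma}

\begin{proof}
\emph{Case (a).} Let $u=\tilde u$ be uniform on the standard basis $U$. Then (P2) holds because $D\ge6$. Put
\[
p_T(z)=\frac1D\sum_{e\in U\setminus T}\langle e,z\rangle .
\]
This function equals $0$ on $T$ and $1/D\ge\lambda$ on the other half of $U$, which gives (P1). The root carries the zero function. Its children are the sets $U\setminus\{e\}$, which carry $\max\{\langle e,z\rangle,0\}$ and have no children. This gives (P3). For (P4), choose $T$ to contain every $e$ with $U\setminus\{e\}\notin\mathcal F$.

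For the other cases, we first construct a random unit vector $\tilde u$ satisfying the moment bound in (P2). For each $s$-element subset $T$ of its support, we also construct a $1$-Lipschitz affine $p_T$ that vanishes on $T$, is nonnegative on the support, and satisfies
\begin{equation}\label{eq:small}
\Pr[p_T(\tilde u)<2\lambda]\le\beta .
\end{equation}

\emph{Case (b).} Let $\theta$ be uniform on $[0,2\pi)$, and put
\[
\tilde u(\theta)=s^{-1/2}(\cos j\theta,\ \sin j\theta)_{j=1}^s .
\]
Then $\mathbb E\langle\tilde u,w\rangle^2=\|w\|^2/(2s)$. If $T$ corresponds to $\theta_1,\dots,\theta_s$, let
\[
q(\theta)=\prod_{j=1}^s\sin^2\frac{\theta-\theta_j}2 .
\]
This trigonometric polynomial has degree $s$ and values in $[0,1]$, so its variance is at most $1/4$. By Parseval's identity, its nonconstant coefficients form a vector of norm at most $1$. Hence $q(\theta)/\sqrt s=p_T(\tilde u(\theta))$ for a $1$-Lipschitz affine function $p_T$.

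If $p_T(\tilde u)<2\lambda$, then $q(\theta)<2\sqrt s\lambda\le1/\Lambda$. In that case $|\sin\frac{\theta-\theta_j}2|<\Lambda^{-1/(2s)}$ for some $j$. For $t\in[0,1]$, we have $\Pr[|\sin\frac{\theta-\theta_j}2|<t]=\frac2\pi\arcsin t\le t$. A union bound gives \eqref{eq:small}.

\emph{Case (c).} Identify $\mathbb R^D$ with the symmetric $2s\times2s$ matrices under the Frobenius norm. Let $\tilde u=\xi\xi^{\top}$, where $\xi$ is uniform on the unit sphere of $\mathbb R^{2s}$. The fourth moments of $\xi$ give
\[
\mathbb E\langle\tilde u,Z\rangle^2=\frac{2\|Z\|^2+(\operatorname{tr}Z)^2}{2s(2s+2)}\le\frac{\|Z\|^2}{2s}.
\]
For $T=\{\xi_j\xi_j^{\top}\}_{j=1}^s$, let $\Pi$ be an orthogonal projector of rank $s$ that annihilates every $\xi_j$. Put $p_T(Z)=\operatorname{tr}(\Pi Z)/\sqrt s$. This function is $1$-Lipschitz, and $p_T(\tilde u)=\|\Pi\xi\|^2/\sqrt s$.

The variable $\|\Pi\xi\|^2$ has density proportional to $(t(1-t))^{\alpha-1}$ on $[0,1]$, where $\alpha=s/2\ge1$. The normalizing integral is at least $2\int_0^{1/2}(t/2)^{\alpha-1}dt=4^{1-\alpha}/\alpha$. Hence $\Pr[\|\Pi\xi\|^2<t]\le(4t)^{s/2}$. Since $8\sqrt s\lambda\le1/\Lambda$, this gives \eqref{eq:small}.

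\emph{Completion of cases (b) and (c).} Let $U$ be a $\lambda$-net of the support with $s<|U|\le(3/\lambda)^D\le K^D$, adding points if necessary. Let $u$ be a point of $U$ nearest to $\tilde u$. Then (P2) holds, and (P1) follows from \eqref{eq:small}.

Order $U$, and generate the types from the root $U$ as follows. A type with more than $s$ elements carries the zero function. It has $s+1$ children, each obtained by deleting one of its first $s+1$ elements. A type $T$ with $s$ elements has no children and carries $\max\{p_T,0\}$. This gives (P3). A family as in (P4) contains a child of each of its members with more than $s$ elements. It therefore contains a type with exactly $s$ elements, which proves (P4). By induction, every type consists of $s$ elements followed by a possibly empty final segment of $U$. So there are at most $|U|^{s+1}$ types.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

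\textbf{Step 1:} We choose the minimizer. Let $n=\lfloor d/D\rfloor$. For $x\in\mathbb R^d$, let $x^1,\dots,x^n\in\mathbb R^D$ be its first $n$ blocks of coordinates. Let $a=(a_1,\dots,a_n)$ consist of independent copies of the point $u$ of Lemma~\ref{l:block}, and define the unit vector
\[
x_a=(a_1,\dots,a_n,0)/\sqrt n .
\]
For a tuple $\mathbf T=(T_1,\dots,T_n)$ of $s$-element subsets of $U$, put
\[
P_{\mathbf T}(x)=\frac1n\sum_{b=1}^np_{T_b}(\sqrt n\,x^b),\qquad\tau=\frac\lambda n .
\]
The function $P_{\mathbf T}$ is affine and $1$-Lipschitz, and $P_{\mathbf T}(x_a)\ge0$. The inequality $P_{\mathbf T}(x_a)<\tau$ forces $p_{T_b}(a_b)<\lambda$ for all $b$. By (P1),
\begin{equation}\label{eq:hit}
\Pr[P_{\mathbf T}(x_a)<\tau]\le\beta^n=1/H .
\end{equation}

We also claim that, for each fixed $y\in\mathbb R^d$,
\begin{equation}\label{eq:guess}
\Pr[\|y-x_a\|\le1/2]\le1/3 .
\end{equation}
Form a unit vector $\tilde x$ from the corresponding copies of $\tilde u$ in the same way as $x_a$, so that $\|\tilde x-x_a\|\le1/10$. For a unit vector $w$, (P2) and Minkowski's inequality give
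\[
\big(\mathbb E\langle\tilde x,w\rangle^2\big)^{1/2}\le\sum_{b=1}^n\frac{\|w^b\|}{\sqrt{6n}}\le\frac1{\sqrt6}.
\]
If $\|y-x_a\|\le1/2$, then $y\ne0$ and $\tilde x$ lies within $3/5$ of the line spanned by $y$. Hence $\langle\tilde x,y/\|y\|\rangle^2\ge16/25$. By Markov's inequality, this has probability at most $25/96<1/3$.

\textbf{Step 2:} We build the network, which does not depend on $a$. It has the following parts.
\begin{itemize}
\item The \emph{center} is a clique of $2r-1$ agents.
\item For each block $b$, the root type has a \emph{group} $(b,U)$ of $r$ agents. Each is adjacent to the whole center.
\item For each block $b$, every other type $S$ has a group $(b,S)$ of $F$ agents, and $r$ \emph{anchors} of its own. Each anchor is adjacent to that whole group and to the whole center.
\item If $S'$ is a child of $S$, the groups $(b,S)$ and $(b,S')$ are completely joined.
\end{itemize}
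In case (a), $N=2r-1+n(r+D(F+r))\le3dr$. In the other cases, $N\le2r+2rnK^{D(s+1)}$.

\begin{lemma}\label{l:net}
Let $\W\subseteq\mathcal V$ be nonempty and not $r$-reachable. Then $\W$ contains at least $r$ central agents. For each $b$, the family $\mathcal F_b$ of types $S$ whose group $(b,S)$ meets $\W$ satisfies the hypothesis of (P4). In particular, the graph is $r$-robust.
\end{lemma}

\begin{proof}
If $\W$ contains a member of a non-root group, then it contains one of that group's $r$ anchors. So $\W$ always contains an anchor, a member of a root group, or a central agent. Each such agent is adjacent to all central agents other than itself. Hence $\W$ misses at most $r-1$ central agents and contains at least $r$. Two such sets cannot be disjoint, which proves robustness.

A central agent in $\W$ has $r$ neighbors in each root group, so $U\in\mathcal F_b$. If $S\in\mathcal F_b$ had $s+1$ children outside $\mathcal F_b$, then a member of $\W$ would have at least $(s+1)F\ge r$ neighbors outside $\W$.
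\end{proof}

Given $a$, let the Byzantine agents be the members of the groups $(b,S)$ with $a_b\notin S$. This set is $F$-local. Indeed, central agents have no Byzantine neighbors, and each anchor is adjacent to only one group, of size $F$. If the group $(b,S)$ is regular, then by (P3) all of its parent groups are regular and at most one child group is Byzantine.

\textbf{Step 3:} We assign the functions. Anchors receive $\psi(x)=\max\{\|x\|-1,0\}$. Every member of a group $(b,S)$, regular or not, runs the algorithm with the function
\[
\max\big\{\psi(x),\ \varphi_S(\sqrt n\,x^b)/\sqrt n\big\}.
\]
These functions and their subgradient rules are fixed independently of $a$. Each central agent receives the pointwise maximum $h_a$ of the following \emph{pieces}:
\begin{align}
&\psi(x),\nonumber\\
&\tfrac14\big(\tau-P_{\mathbf T}(x)\big)&&\text{for all $\mathbf T$ with }P_{\mathbf T}(x_a)\ge\tau,\label{eq:flat}\\
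&\tfrac14\big(\tfrac\tau4\|x-x_a\|-P_{\mathbf T}(x)\big)&&\text{for all }\mathbf T.\label{eq:cone}
\end{align}
All these functions are convex, $1$-Lipschitz and at least $\psi$, and each has minimum value $0$ on $\mathcal B$. Every regular function vanishes at $x_a$.

\begin{lemma}
Assumption~\ref{a:red} holds with $x^*=x_a$ and $K=20d^{3/2}\Lambda$.
\end{lemma}

\begin{proof}
Fix a quorum $\W$ and a point $x$, and let $\omega=\max_{v_i\in\W}f_i(x)$. By Lemma~\ref{l:net} and (P4), for each $b$ there is a $T_b$ with $p_{T_b}(\sqrt n\,x^b)\le\sqrt n\,\omega$. For this tuple, $P_{\mathbf T}(x)\le\sqrt n\,\omega$. Since $\W$ contains a central agent, the piece \eqref{eq:cone} is at most $\omega$. Therefore
\[
\tfrac\tau4\|x-x_a\|\le(4+\sqrt n)\,\omega\le5\sqrt n\,\omega .
\]
It follows that $\|x-x_a\|\le20(nD)^{3/2}\Lambda\,\omega\le K\omega$.
\end{proof}

\textbf{Step 4:} We bound what the queries reveal. Define
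\[
h_0(x)=\max\Big\{\psi(x),\ \max_{\mathbf T}\tfrac14\big(\tau-P_{\mathbf T}(x)\big)\Big\},
\]
which does not depend on $a$. For each $x$, fix a piece of $h_0$ that attains the maximum at $x$, and a subgradient $g_0(x)$ of that piece. Call $x$ \emph{revealing} if the chosen piece belongs to a tuple $\mathbf T$ with $P_{\mathbf T}(x_a)<\tau$. By \eqref{eq:hit}, a fixed point is revealing with probability at most $1/H$.

\begin{lemma}\label{l:hide}
If $x$ is not revealing, then $h_a(x)=h_0(x)$ and $g_0(x)\in\partial h_a(x)$.
\end{lemma}

\begin{proof}
We first check that $h_a\le h_0$ everywhere. Only the pieces \eqref{eq:cone} need attention. Let $t=\|x-x_a\|$. If $t\le4$, such a piece is at most $\frac14(\tau-P_{\mathbf T}(x))$. If $t>4$, we use $P_{\mathbf T}(x)\ge P_{\mathbf T}(x_a)-t\ge-t$ and $\tau\le1$ to bound it by
\[
t/2\le t-2\le\|x\|-1\le\psi(x).
\]
Now let $x$ be non-revealing. The piece chosen at $x$ is then also a piece of $h_a$. It attains the value $h_0(x)\ge h_a(x)$, so it attains the maximum in $h_a$ as well. Its subgradient is thus a subgradient of $h_a$.
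\end{proof}

We let the central agents' oracle return $g_0(x)$ at every non-revealing point, and any subgradient elsewhere. This completes the description of the instance.

Consider an algorithm with budget $Q$, and condition on all of its random bits, which are independent of $a$. Define a \emph{reference execution} in which every agent runs the algorithm as above, including being told the minimum value $0$, except that central queries are answered by $(h_0,g_0)$. This execution does not depend on $a$, and it contains at most $(2r-1)Q$ central queries. The probability that one of them is revealing is at most $2rQ/H$.

If none is revealing, then Lemma~\ref{l:hide} and induction over the steps show that the true execution coincides with the reference execution. Fix a central agent, which is regular for every $a$. Its output in the reference execution, if there is one, is a fixed point. By \eqref{eq:guess}, this point lies within $1/2$ of $x_a$ with probability at most $1/3$.

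After averaging over the random bits, the algorithm succeeds with probability at most $1/3+2rQ/H$. A success probability of at least $2/3$ therefore requires $Q\ge H/(6r)$. \hfill$\blacksquare$

\end{document}
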